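\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}

\title{Globally Optimal Targeting with a CES Social Norm:\\ With Low Adoption and Moderate Peer Effects, Tractability Ends at the Linear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Allocating subsidies in a binary-choice network game is a non-concave problem, so first-order conditions do not determine whom to target. We solve it globally in the logit model with a constant elasticity of substitution (CES) social norm, when the norm is linear or min-leaning and best responses satisfy a curvature inequality. The inequality holds, for example, with low adoption and moderate peer effects, and is not needed for the minimum norm. The planner pays a fixed price for funds or meets her budget in expectation, and obtains the greatest equilibrium if there are several. Although her objective is neither concave nor supermodular, there is a greatest optimal adoption profile, and it rises as funds become cheaper. A linear relaxation is exact on every network. It yields subsidies within $\eta$ of the optimum in time polynomial in the size of the network, $1/\eta$ and bounds on the primitives. In contrast, for every max-leaning norm the problem is NP-hard to approximate within some fixed error per agent, even with arbitrarily weak peer effects. On weighted directed networks with welfare weights, it also becomes NP-hard once a single type that violates the inequality is admitted.
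\end{abstract}

\textbf{Keywords}: Peer Effects, Social Norms, Targeting, Discrete Choice, Global Optimisation

\section{Introduction}

Programmes that promote a new product or practice can rarely afford to subsidise everyone. When households respond to their neighbours, the return to one subsidy depends on all the others, and structural models of peer effects are estimated in large part to guide this allocation. With binary choices, the step from estimates to policy is difficult. Choice probabilities are S-shaped in incentives, so the planner must decide which households to push across the steep part of the curve. Her problem can have many local optima.

Chadha (2026) shows that the recommended policy depends heavily on how agents aggregate their peers. He embeds the CES norm of Boucher et al.\ (2024) in a logit network game. Its curvature $\beta$ runs from the minimum ($\beta=-\infty$) through the mean ($\beta=1$) to the maximum ($\beta=+\infty$). In microfinance data, the estimated and the linear norm select nearly disjoint sets of recipients. The theory behind this comparison is a centrality condition which, as he notes, is only necessary, and the policies are found by local search. This leaves open whether the optimal policy can be found at all, and how its form depends on the norm.

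We show that both answers change at the linear norm. Suppose that peer effects are moderate, in that peers raise no agent's log-odds of adoption by more than one. Suppose also that adoption is low, in that no unsubsidised agent adopts with probability above one half, whatever her peers do. Let the planner pay a fixed price for funds, or meet her budget in expectation. For every $\beta\le1$, a policy within $\eta$ of the global optimum can then be computed on any network, in time polynomial in its size, $1/\eta$ and bounds on the primitives. For every $\beta>1$ this is impossible unless $\mathrm P=\mathrm{NP}$.

The positive result holds more widely, under one inequality on each agent's best response (Assumption~\ref{A2}), provided that the greatest equilibrium is played. For finite $\beta\le1$ the inequality cannot be weakened. On weighted directed networks with welfare weights, admitting any one type that violates it makes the problem NP-hard.

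The inequality also gives the optimal policy a simple form. There are a least and a greatest optimal adoption profile, and cheaper funds never lower anyone's optimal adoption probability. On an undirected network, these two profiles treat agents alike whenever they have the same characteristics and the same numbers of neighbours of each kind. Clustering and other global features of the network are then irrelevant. Under a max-leaning norm this fails, and the planner may have to favour some agents over others who look the same.

The planner's objective is not supermodular, so the usual lattice arguments do not apply to it. We first prove a maximum principle: at a global optimum, each agent's adoption probability globally solves a one-dimensional problem. We then use it to uncross any two \emph{optimal} profiles, although arbitrary profiles cannot be uncrossed coordinate by coordinate. Applying this to symmetric covers of the network shows that a linear relaxation has no gap.

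The treatment of the budget matters. If it must hold with certainty, our policy loses in addition at most the adoption of one village, that is, one connected component. We show that some additional loss is unavoidable for polynomial-time methods unless $\mathrm P=\mathrm{NP}$.

Section~\ref{S2} reviews related work and Section~\ref{S3} sets out the model. Section~\ref{S4} describes optimal policies. Section~\ref{S5} gives the algorithm and the hardness results, and Section~\ref{S6} concludes. Proofs are in the Appendix.

\section{Related Literature}\label{S2}

The game belongs to the family of Brock and Durlauf (2001) and Lee et al.\ (2014). Exact solutions to targeting problems mostly concern linear best responses (Ballester et al., 2006; Galeotti et al., 2020). For binary actions and binary treatments, Kitagawa and Wang (2023) and Wang (2024) give greedy algorithms with performance guarantees. Kempe et al.\ (2003) and Como et al.\ (2020) prove hardness of seeding in threshold models and supermodular games. Our hardness result for $\beta>1$ involves no cascades, since the equilibrium is unique and peer effects are arbitrarily weak.

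Apart from Chadha (2026), the closest work is Lynn and Lee (2016). Their mean-field Ising problem is, after a change of variables, the budgeted problem under the linear norm. They show that it is concave on strongly connected networks that have a stable baseline in which every agent adopts with probability at least one half. For the linear norm we treat the opposite regime of low adoption, where concavity fails. Park (2026) optimises exactly in a market model with priced funds by showing that welfare is supermodular in treatments. Ananth (2026) observes that rules which treat locally identical agents alike can be strictly worse than unrestricted rules. We give conditions under which they are not.

Our methods borrow from three sources. The maximum principle is a static network analogue of Pontryagin's, and the one-dimensional comparative statics come from Topkis (1998). The relaxation is the basic linear programme for graphical models, whose power on finite domains is characterised by Kolmogorov et al.\ (2015). Its description through graph covers comes from Vontobel (2013) and Ruozzi (2015), and the latter uses covers to prove exactness for sums of supermodular terms and for sums of concave terms. Our objective is in neither class. The new step is that it nevertheless has a greatest maximiser on every cover.

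\section{Targeting in the Binary-Choice Model with a CES Social Norm}\label{S3}

\subsection{Setting}

There are $N$ agents and a row-stochastic matrix $G=[g_{ij}]$. The peers of $i$ are $N_i=\{j:g_{ij}>0\}$. On an undirected, unweighted network, $g_{ij}=1/|N_i|$ for $j\in N_i$. A \emph{village} is a connected component, ignoring the direction of links. Given adoption probabilities $p\in(0,1)^N$, the norm of agent $i$ is
\[
M_i(p)=\Big(\sum_j g_{ij}\,p_j^\beta\Big)^{1/\beta}.
\]
This is read as the geometric mean at $\beta=0$, and as the maximum or minimum over $N_i$ at $\beta=\pm\infty$. The norm is \emph{min-leaning} if $\beta<1$ and \emph{max-leaning} if $\beta>1$.

Let $F(z)=1/(1+e^{-z})$ and $\ell=F^{-1}$. Under subsidies $\tau\ge0$, an equilibrium is a solution of
\begin{equation}\label{eq:eq}
p_i=F\big(a_i+\tau_i+\lambda_iM_i(p)\big),\qquad i=1,\dots,N.
\end{equation}
We call $(a_i,\lambda_i)$ the \emph{type} of $i$. In Chadha (2026), $a_i=\alpha_i-\theta_2/2$ and $\lambda_i=\theta_1d_i+\theta_2$. Here $\alpha_i$ is intrinsic utility, $d_i$ is the degree, and $\theta_1$ and $\theta_2$ measure complementarity and conformity. We represent an isolated agent by $a_i=\alpha_i$, $\lambda_i=0$ and $g_{ii}=1$.

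\begin{assumption}[A1]\label{A1}
Actions are strategic complements: $\lambda_i\ge0$ for every $i$.
\end{assumption}

\begin{remark}
We maintain this assumption throughout. It gives a greatest equilibrium for every $\tau$, which we take to be the one played. If all $\lambda_i\le1$, best responses are a contraction in $\log p$, as in Theorem~2 of Chadha (2026). The equilibrium is then unique for every $\tau$ and $\beta$.
\end{remark}

\subsection{The Planner's Problem}

A \emph{plan} is a subsidy vector $\tau\ge0$ together with an equilibrium $p$. Its \emph{cost} is $\sum_i\tau_i$ and its \emph{adoption} is $w\cdot p$, for welfare weights $w_i>0$. Its \emph{value} at a price of funds $\mu>0$ is $w\cdot p-\mu\sum_i\tau_i$. We consider three versions of the problem:
\begin{itemize}
\item $V(\mu)$ is the highest value of a plan.
\item $\bar A(B)$ is the highest expected adoption of a lottery over plans with expected cost at most $B>0$.
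\item $A(B)$ is the highest adoption of a plan with cost at most $B$.
\end{itemize}
With equal weights, the last is the problem in Chadha (2026). For every $\mu$,
\begin{equation}\label{eq:weak}
A(B)\le\bar A(B)\le V(\mu)+\mu B.
\end{equation}

It is convenient to let the planner choose probabilities and pay for them. Write $y_+=\max\{y,0\}$ and define
\[
\tau_i(p)=\big(\ell(p_i)-a_i-\lambda_iM_i(p)\big)_+,\qquad
r_i(s,m)=w_is-\mu\big(\ell(s)-a_i-\lambda_im\big)_+,
\]
\[
L(p)=w\cdot p-\mu\sum_i\tau_i(p)=\sum_ir_i\big(p_i,M_i(p)\big).
\]

\begin{lemma}[Reformulation]\label{lem:ref}
For every $p\in(0,1)^N$, the subsidies $\tau(p)$ admit an equilibrium $p'\ge p$, and this plan has value at least $L(p)$. Moreover, $V(\mu)=\max L$. The maximisers of $L$ form a compact set, and the optimal plans are exactly the pairs $(\tau(p),p)$ with $p$ a maximiser.
\end{lemma}
\begin{proof}See Appendix~\ref{SA1}.\end{proof}

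We call the maximisers of $L$ \emph{optimal profiles}. In general $L$ is neither concave nor supermodular. For example, under the linear norm two peers of $i$ are substitutes in $r_i$ around the point at which $i$'s subsidy falls to zero.

\subsection{Convex Transmission}

Let $f_i(m)=F(a_i+\lambda_im)$ be the unsubsidised best response to a norm $m$. Its elasticity is $\varepsilon_i(m)=\lambda_im(1-f_i(m))$.

\begin{assumption}[A2]\label{A2}
Either $\beta=-\infty$, or $-\infty<\beta\le1$ and, for every $i$ and every $m\in(0,1)$,
\begin{equation}\label{eq:C}
(1-\beta)\big(1-\varepsilon_i(m)\big)+\lambda_im\big(1-2f_i(m)\big)\ge0.
\end{equation}
\end{assumption}

\begin{remark}
The CES norm is an ordinary average of $\phi(p_j)$, where $\phi(s)=(s^\beta-1)/\beta$, and $\phi=\log$ at $\beta=0$. Inequality \eqref{eq:C} says that the best response is convex on this scale. It involves the same elasticity that Chadha (2026) bounds to obtain uniqueness. Given the types, it places no restriction on the network.
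\end{remark}

The left side of \eqref{eq:C} equals $1-\beta+\lambda_im[\beta(1-f_i(m))-f_i(m)]$. For finite $\beta\le1$, each of the following is therefore sufficient for agent $i$.
\begin{itemize}
\item \emph{Low-adoption bound.} $a_i+\lambda_i\le0$ and $\varepsilon_i\le1$ on $(0,1)$. The second condition holds if $\lambda_i\le1$.
\item \emph{Linear-norm bound.} $\beta=1$ and $a_i+\lambda_i\le0$, with no separate bound on $\lambda_i$.
\item \emph{Peer-strength bound.} $\lambda_i\max\{1,|\beta|\}\le1-\beta$, for any $a_i$. This covers all $\lambda_i\le1$ when $\beta\le0$.
\end{itemize}

\section{The Structure of Optimal Targeting}\label{S4}

\subsection{A Maximum Principle}

\begin{prop}[Maximum Principle]\label{prop:mp}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold with $\beta$ finite. Let $p$ be an optimal profile and $m_i=M_i(p)$. There are $\sigma_i\in[0,\mu]$, equal to $\mu$ whenever $\tau_i(p)>0$, such that
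\begin{equation}\label{eq:foc}
\sigma_j=p_j(1-p_j)\big(w_j+v_jp_j^{\beta-1}\big),\qquad\text{where } v_j=\sum_ig_{ij}\,\sigma_i\lambda_im_i^{1-\beta},
\end{equation}
and each $p_i$ is a global maximiser of $s\mapsto r_i(s,m_i)+v_i\phi(s)$ on $(0,1)$.
\end{prop}
\begin{proof}See Appendix~\ref{SA2}.\end{proof}

\begin{remark}
Equation \eqref{eq:foc} is the centrality condition in Proposition~1 of Chadha (2026), with $\sigma_j$ the marginal return to subsidising $j$. The last clause is new. The marginal value $v_i$ of $i$'s influence also rules out large changes in her subsidy.
\end{remark}

\subsection{Ordered Optima}

\begin{theorem}[Ordered Optima]\label{thm:order}
Under Assumptions~\ref{A1} and~\ref{A2}:
\begin{enumerate}[(i)]
\item There are optimal profiles $\underline p$ and $\overline p$ such that $\underline p\le p\le\overline p$ for every optimal profile $p$. Both are non-decreasing in $w$.
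\item If $\mu'<\mu$, then $p'\ge p$ whenever $p'$ is optimal at $\mu'$ and $p$ is optimal at $\mu$.
\item For every $B>0$ there is a price at which a lottery between $\underline p$ and $\overline p$ attains $\bar A(B)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{SA3}.\end{proof}

\begin{remark}
Suppose all agents satisfy the linear-norm bound. By Proposition~\ref{prop:mp}, a recipient's probability locally maximises $(w_i+v_i)s-\mu\ell(s)$, so it exceeds one half. A non-recipient's probability is at most one half. The planner therefore either leaves a household alone or makes it more likely than not to adopt. By (ii), the set of recipients only grows as funds become cheaper.
\end{remark}

\subsection{Local Plans and Equal Treatment}

We now let the planner randomise separately in each neighbourhood, subject only to agreement on marginal distributions.

\begin{definition}[Local Plan]
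A \emph{local plan} specifies, for each $i$, a finitely supported random vector $(P_i,(P_{ij})_{j\in N_i})$ with coordinates in $(0,1)$, such that $P_{ij}$ has the same distribution as $P_j$. Its value is $\sum_i\mathbb E\,r_i\big(P_i,M_i((P_{ij})_{j\in N_i})\big)$.
\end{definition}

The value and the constraints are linear in the distributions. A local plan need not come from any joint distribution over profiles, so it could be worth more than every actual plan.

\begin{theorem}[Exactness]\label{thm:exact}
Under Assumptions~\ref{A1} and~\ref{A2}, the highest value of a local plan is $V(\mu)$.
\end{theorem}
\begin{proof}See Appendix~\ref{SA4}.\end{proof}

A partition of an undirected, unweighted network is \emph{equitable} if agents in the same cell have the same $(a_i,\lambda_i,w_i)$ and the same number of neighbours in each cell. The network need not have any symmetry.

\begin{corollary}[Equal Treatment]\label{cor:equal}
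Under Assumptions~\ref{A1} and~\ref{A2}, on an undirected, unweighted network, $\underline p$, $\overline p$ and their subsidies are constant on each cell of any equitable partition. They depend only on $\beta$, $\mu$, the characteristics of the cells, and the number of neighbours that a member of each cell has in each cell.
\end{corollary}
\begin{proof}See Appendix~\ref{SA4}.\end{proof}

\section{Computation and Its Limits}\label{S5}

In this section all inputs are rational, except that $\beta$ may be infinite.

\subsection{A Global Algorithm}

Let $K$ be an upper bound on all $w_i$, $\lambda_i$ and $1/F(a_i)$.

\begin{theorem}[Globally Optimal Targeting]\label{thm:alg}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold, the greatest equilibrium is played, and $\eta\in(0,1)$. There are deterministic algorithms with the following guarantees.
\begin{enumerate}[(i)]
\item \textbf{Priced funds.} Subsidies with value at least $V(\mu)-\eta$ are found in time polynomial in the input length, $K$, $\mu$ and $1/\eta$.
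\item \textbf{Budget.} A lottery with expected cost at most $B$ and expected adoption at least $\bar A(B)-\eta$ is found in time polynomial in the input length, $K$, $1/B$ and $1/\eta$. It mixes two subsidy vectors that agree outside one village $C$. The cheaper one costs at most $B$ and has adoption at least $A(B)-\eta-\sum_{i\in C}w_i$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{SA5}.\end{proof}

\subsection{Max-Leaning Norms and Sharpness}

The next theorem shows that the restrictions on the norm, on types and on the budget are each needed. Hardness is under polynomial-time Turing reductions, and all errors are additive.

\begin{theorem}[Hardness]\label{thm:hard}\leavevmode
\begin{enumerate}[(i)]
\item \textbf{Max-leaning norms.} Fix $\beta\in(1,\infty]$ and $c>0$. There are $\lambda\in(0,c)$, $\mu>0$, $\eta>0$ and $a',a''$ with $F(a'+\lambda),F(a''+\lambda)<c$ for which the following holds. On undirected, unweighted networks of maximum degree three with $w_i=1$, $\lambda_i=\lambda$ and $a_i\in\{a',a''\}$, it is NP-hard to approximate any of $V(\mu)$, $\bar A(B)$ and $A(B)$ within $\eta N$.
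\item \textbf{Any violating type.} Fix a finite $\beta\le1$ and a type $(a^*,\lambda^*)$, with $\lambda^*\ge0$, that violates \eqref{eq:C} at some $m\in(0,1)$. There are $\mu,\eta>0$ such that approximating $V(\mu)$ within $\eta N$ is NP-hard when every agent either has this type or satisfies \eqref{eq:C}. The instances are weighted directed networks with unequal welfare weights, bounded $K$ and a unique equilibrium.
\item \textbf{A budget that holds with certainty.} Fix $\beta\in[-\infty,1]$. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $A(B)$ within $\eta$ in time polynomial in the input length, $K$, $1/B$ and $1/\eta$, even under Assumptions~\ref{A1} and~\ref{A2}.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{SA6}.\end{proof}

The low-adoption bound, Theorem~\ref{thm:alg} and Theorem~\ref{thm:hard}(i) with $c=1/2$ give the threshold stated in the Introduction. Under the conditions below, the outcome of given subsidies can be computed by iterating a contraction, so finding near-optimal subsidies is at least as hard as approximating the optimal value.

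\begin{corollary}[Threshold at the Linear Norm]
Consider all instances with $0\le\lambda_i\le1$ and $a_i+\lambda_i\le0$ for every $i$. If $\mathrm P\ne\mathrm{NP}$, algorithms with the guarantees of Theorem~\ref{thm:alg} exist for them if and only if $\beta\le1$.
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:hard}(i) also shows that equal treatment fails for every $\beta>1$. Imposing it by mistake can forfeit nearly all of the gain from the policy. Take a complete network of identical agents with $0<\lambda\le1$, $a+\lambda\le0$, $w_i=1$ and $B=1$. Baseline adoption $p^0$ is the same for every $\beta$. A planner who assumes a linear norm has an optimal lottery over uniform subsidies, by Theorem~\ref{thm:order}(iii) and Corollary~\ref{cor:equal}. Since $F'\le1/4$, it adds at most $1/(4-\lambda)$ expected adopters under any norm. Under the maximum norm, giving the budget to one agent raises everyone else's norm to at least $F(a+1+\lambda p^0)>p^0$. This adds a number of adopters proportional to $N$.
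\end{remark}

\section{Concluding Remarks}\label{S6}

The curvature of the social norm determines what kind of problem the planner faces. Under a linear or min-leaning norm with convex transmission, and with priced funds or an expected budget, her optimal policies are ordered and can be computed to any accuracy on any network. Under a max-leaning norm her problem contains Max-Cut. Evidence on whether $\beta$ exceeds one is therefore also evidence on what guarantees a targeting method can offer.

Assumption~\ref{A2} is a real restriction, and we do not claim that the estimates in Chadha (2026) satisfy it. His pooled norm is max-leaning, although several of his segment estimates are close to the minimum norm. We have not implemented the algorithm or tried to reduce the degree of its running time. The best achievable approximation for $\beta>1$ remains open, as does the case in which the least of several equilibria is played.

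\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Alimonti, P. and V. Kann (2000). Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science} 237, 123--134.
\item Ananth, A. (2026). Optimal treatment assignment rules on networked populations. arXiv:2610.32735.
\item Ballester, C., A. Calv\'o-Armengol and Y. Zenou (2006). Who's who in networks. Wanted: the key player. \emph{Econometrica} 74, 1403--1417.
\item Berman, P. and M. Karpinski (1999). On some tighter inapproximability results. \emph{ICALP}, 200--209.
\item Boucher, V., M. Rendall, P. Ushchev and Y. Zenou (2024). Toward a general theory of peer effects. \emph{Econometrica} 92, 543--565.
\item Brock, W. and S. Durlauf (2001). Discrete choice with social interactions. \emph{Review of Economic Studies} 68, 235--260.
\item Bui, T., S. Chaudhuri, F. Leighton and M. Sipser (1987). Graph bisection algorithms with good average case behavior. \emph{Combinatorica} 7, 171--191.
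\item Chadha, S. (2026). When the norm is wrong: social norm misspecification and targeting with an application to microfinance adoption. arXiv:2611.12255.
\item Como, G., S. Durand and F. Fagnani (2020). Optimal targeting in super-modular games. arXiv:2009.09946.
\item Galeotti, A., B. Golub and S. Goyal (2020). Targeting interventions in networks. \emph{Econometrica} 88, 2445--2471.
\item Kempe, D., J. Kleinberg and \'E. Tardos (2003). Maximizing the spread of influence through a social network. \emph{KDD}, 137--146.
\item Kitagawa, T. and G. Wang (2023). Individualized treatment allocation in sequential network games. arXiv:2302.05747.
\item Kolmogorov, V., J. Thapper and S. \v{Z}ivn\'y (2015). The power of linear programming for general-valued CSPs. \emph{SIAM Journal on Computing} 44, 1--36.
\item Lee, L., J. Li and X. Lin (2014). Binary choice models with social network under heterogeneous rational expectations. \emph{Review of Economics and Statistics} 96, 402--417.
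\item Lynn, C. and D. Lee (2016). Maximizing influence in an Ising network: a mean-field optimal solution. \emph{NIPS}; arXiv:1608.06850.
\item Park, G. (2026). Policy targeting with market equilibrium. arXiv:2609.18600.
\item Ruozzi, N. (2015). Exactness of approximate MAP inference in continuous MRFs. \emph{NIPS}.
\item Topkis, D. (1998). \emph{Supermodularity and Complementarity}. Princeton University Press.
\item Vontobel, P. (2013). Counting in graph covers: a combinatorial characterization of the Bethe entropy function. \emph{IEEE Transactions on Information Theory} 59, 6018--6048.
\item Wang, G. (2024). Robust network targeting with multiple Nash equilibria. arXiv:2410.20860.
\end{list}

\appendix
\section{Proofs of Main Results}

\subsection{Preliminaries}\label{SA1}

We use the following standard results.
\begin{itemize}
\item \emph{Tarski's theorem.} A non-decreasing map from a compact box into itself has a fixed point.
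\item \emph{Topkis's theorems} (Topkis, 1998, Sections 2.7--2.8). Let $f(q,t)$ be supermodular on a product of intervals, with $q$ scalar, and let its maximisers in $q$ form a non-empty compact set for each $t$. Then $\max_qf(q,t)$ is supermodular in $t$, and the least and greatest maximisers are non-decreasing in $t$.
\item \emph{Cubic graphs.} Write $\cut(S)$ for the number of edges leaving a vertex set $S$. On 3-regular graphs with $n$ vertices, it is NP-hard to approximate $\max_S\cut(S)$ within $\gamma_0n$, for some constant $\gamma_0>0$ (Berman and Karpinski, 1999; Alimonti and Kann, 2000). It is also NP-hard to compute $\min_{|S|=n/2}\cut(S)$ (Bui et al., 1987).
\end{itemize}
The norm is non-decreasing, homogeneous of degree one and at most one. Hence, for $\delta\ge0$,
\begin{equation}\label{eq:hom}
p'\ge(1-\delta)p\quad\Longrightarrow\quad M_i(p')\ge M_i(p)-\delta.
\end{equation}
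In particular, $M_i$ is Lipschitz on probabilities bounded away from zero.

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Under $\tau(p)$, the right side of \eqref{eq:eq} at $p$ is at least $p$. Iterating it gives a non-decreasing sequence whose limit is an equilibrium $p'\ge p$. The plan $(\tau(p),p')$ has value at least $L(p)$, and strictly more if $p'\ne p$. Conversely, every plan $(\tau,p)$ has $\tau=\tau(p)$ and value $L(p)$. The two suprema therefore agree, and every maximiser $p$ of $L$ is an equilibrium under $\tau(p)$.

Equilibria lie in $\prod_i[F(a_i),1)$. On this set $L$ is continuous and tends to $-\infty$ as any $p_i\to1$. So the maximisers form a non-empty compact set.
\end{proof}

Since $V(\mu)\ge0$, an optimal plan costs at most $\sum_iw_i/\mu$. We use this bound several times.

\subsection{The Maximum Principle}\label{SA2}

Throughout this subsection $\beta$ is finite and Assumption~\ref{A2} holds. Let $I=\phi((0,1))$, an open interval, and $\psi=\phi^{-1}$. Then $\psi'=\psi^{1-\beta}$, so $\psi$ is increasing and convex. We use the coordinates $q_i=\phi(p_i)$ and write $L(q)$ for the objective. With $x=Gq$, we have $M_i(p)=\psi(x_i)$.

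The unsubsidised best response becomes $T_i=\phi\circ f_i\circ\psi$. Writing $m=\psi(x)$ and $f=f_i(m)$,
\[
T_i'(x)=\lambda_if^\beta(1-f)\,m^{1-\beta},\qquad
\frac{d\log T_i'}{d\log m}=1-\beta+\lambda_im\big[\beta(1-f)-f\big]\quad\text{if }\lambda_i>0.
\]
So if $\lambda_i>0$, then $T_i''$ has the sign of the left side of \eqref{eq:C}. If $\lambda_i=0$, then $T_i$ is constant. In both cases $T_i$ is convex.

For $q,x\in I$ and $v\ge0$, put $s=\psi(q)$ and define
\[
R_i(q,x)=r_i(\psi(q),\psi(x)),\qquad \sigma_i(q,v)=s(1-s)\big(w_i+vs^{\beta-1}\big),
\]
\[
H_i(v,x)=\max_{q\in I}\{R_i(q,x)+vq\}.
\]
Let $Q_i(v,x)$ be the set of maximisers. The maximand is strictly increasing for $q\le T_i(x)$. For $q>T_i(x)$, its derivative has the sign of $\sigma_i(q,v)-\mu$, and $\sigma_i\to0$ as $s\to1$. Also, $T_i$ takes values between $\phi(F(a_i))$ and $\phi(F(a_i+\lambda_i))$. Hence $Q_i(v,x)$ is non-empty and compact, and lies in a compact subinterval of $I$ that does not depend on $x$.

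Call $(q,x,v)$ \emph{stationary} for $i$ if $q\ge T_i(x)$ and $\sigma_i(q,v)\le\mu$, with $\sigma_i(q,v)=\mu$ whenever $q>T_i(x)$. Its \emph{slope} is
\[
u=\lambda_i\psi'(x)\,\sigma_i(q,v)\ge0.
\]
Every $q\in Q_i(v,x)$ gives a stationary triple.

\begin{lemma}[Supporting Rule]\label{lem:sup}
Let $(q,x,v)$ be stationary for $i$, with slope $u$. There is a continuous non-decreasing function $\chi$ from $I$ to a compact subinterval of $I$ such that $\chi(x)=q$ and
\[
R_i(\chi(y),y)+v\chi(y)\ge R_i(q,x)+vq+u(y-x)\qquad\text{for all }y\in I.
\]
Consequently $H_i(v,\cdot)$ is convex, and $u$ is a subgradient at $x$ whenever $q\in Q_i(v,x)$.
\end{lemma}
\begin{proof}
The payoff from leaving $i$ unsubsidised is $\Pi(y)=w_i\psi(T_i(y))+vT_i(y)$. It is convex, because $T_i$ is convex and $\psi$ is convex and increasing. Its derivative is $\lambda_i\psi'(y)\sigma_i(T_i(y),v)$. If $q=T_i(x)$, take $\chi=T_i$. The claim is then the tangent inequality for $\Pi$.

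If $q>T_i(x)$, take $\chi=\max\{q,T_i\}$. Where $T_i(y)\le q$, the payoff is a constant plus $\mu\lambda_i\psi(y)$. This is convex and has derivative $u$ at $x$. Where $T_i(y)\ge q$, the payoff is $\Pi(y)$. There is at most one point with $T_i(y)=q$. At that point the two pieces have the same value, and they have the same derivative because $\sigma_i(q,v)=\mu$. The payoff is therefore convex on $I$, and the tangent inequality again applies.

If $q\in Q_i(v,x)$, the inequality gives $H_i(v,y)\ge H_i(v,x)+u(y-x)$. A function with a supporting line at every point is convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mp}]
\emph{Stationarity.} Let $q=\phi(p)$ and $x=Gq$. The pair $(q,\tau(p))$ maximises $\sum_i[w_i\psi(q_i)-\mu\tau_i]$ subject to
\[
\tau_i\ge0,\qquad\tau_i\ge\ell(\psi(q_i))-a_i-\lambda_i\psi((Gq)_i).
\]
Raising all the $\tau_i$ strictly relaxes every constraint, so the Mangasarian--Fromovitz condition holds and Karush--Kuhn--Tucker multipliers exist. Let $\sigma_i\ge0$ be the multiplier on the second constraint. The condition for $\tau_i$ gives $\sigma_i\le\mu$, with equality if $\tau_i>0$.

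Put $u_i=\lambda_i\psi'(x_i)\sigma_i$ and $v=G^\top u$. The condition for $q_j$ gives $\sigma_j=\sigma_j(q_j,v_j)$, which is \eqref{eq:foc}. Since $p$ is an equilibrium, $q_i\ge T_i(x_i)$, strictly if and only if $\tau_i>0$. So each $(q_i,x_i,v_i)$ is stationary with slope $u_i$.

\emph{Global maximisation.} Suppose $q_k\notin Q_k(v_k,x_k)$. Choose $\hat q_k\in Q_k(v_k,x_k)$, with slope $\hat u_k$, and let $\hat q$ and $\hat u$ agree with $q$ and $u$ in the other coordinates. The larger of $q_k$ and $\hat q_k$ exceeds $T_k(x_k)$, so $\sigma_k(\cdot,v_k)$ equals $\mu$ there. Hence either $\hat q\ge q$ and $\hat u\ge u$, or $\hat q\le q$ and $\hat u\le u$.

Let $\chi_i$ be the rule that Lemma~\ref{lem:sup} gives for $(\hat q_i,x_i,v_i)$. The map $y\mapsto(\chi_i((Gy)_i))_i$ is continuous and non-decreasing, and sends $q$ to $\hat q$. Its iterates from $q$ converge monotonically to a fixed point $q^\circ$. This lies above $q$ in the first case and below $q$ in the second. In both cases $(\hat u-u)\cdot G(q^\circ-q)\ge0$. Summing the inequalities of Lemma~\ref{lem:sup} at $Gq^\circ$,
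\begin{align*}
L(q^\circ)+v\cdot q^\circ&\ge\sum_i\big[R_i(\hat q_i,x_i)+v_i\hat q_i\big]+\hat u\cdot G(q^\circ-q)\\
&>L(q)+v\cdot q+u\cdot G(q^\circ-q)=L(q)+v\cdot q^\circ.
\end{align*}
This contradicts the optimality of $q$.
\end{proof}

\subsection{Ordered Optima}\label{SA3}

\begin{lemma}[Uncrossing]\label{lem:unc}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. Let $w\le w'$, with objectives $L$ and $L'$ at the same price. Let $p$ maximise $L$ and $p'$ maximise $L'$. There are profiles $p^\uparrow\ge p\vee p'$ and $p^\downarrow\le p\wedge p'$ such that
\[
L'(p^\uparrow)+L(p^\downarrow)\ge L(p)+L'(p')+\sum_i(w_i'-w_i)(p_i-p_i')_+.
\]
\end{lemma}
\begin{proof}
In this proof, primes mark objects that belong to $w'$ or $p'$. Superscripts $+$ and $-$ denote the coordinatewise maximum and minimum of a primed and an unprimed vector. Let $m_i=M_i(p)$ and $m_i'=M_i(p')$. The function $-(y-z)_+$ is supermodular in $(y,z)$, so
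\begin{equation}\label{eq:loc}
r_i'(p_i^+,m_i^+)+r_i(p_i^-,m_i^-)\ge r_i(p_i,m_i)+r_i'(p_i',m_i')+(w_i'-w_i)(p_i-p_i')_+.
\end{equation}
If $\beta=-\infty$, then $M_i(p^-)=m_i^-$ and $M_i(p^+)\ge m_i^+$. Since $r_i'$ is non-decreasing in the norm, summing \eqref{eq:loc} proves the lemma with $p^\uparrow=p^+$ and $p^\downarrow=p^-$.

Now let $\beta$ be finite. Take $(q,x,u,v)$ and $(q',x',u',v')$ from the proof of Proposition~\ref{prop:mp}. The function $R_i(q,x)+vq$ is supermodular in $(q,x,v,w_i)$. By Topkis's theorems, $H_i$ is supermodular in $(x,v,w_i)$, and $\min Q_i$ and $\max Q_i$ are non-decreasing in these variables. Since $G$ is non-negative,
\[
Gq^+\ge x^+,\qquad G^\top u^+\ge v^+,\qquad Gq^-\le x^-,\qquad G^\top u^-\le v^-.
\]

\emph{The upper profile.} The map $y\mapsto(\max Q_i'(v_i^+,(Gy)_i))_i$ is non-decreasing, with range in a compact box. By Proposition~\ref{prop:mp}, $q_i\in Q_i(v_i,x_i)$ and $q_i'\in Q_i'(v_i',x_i')$. The map therefore sends every $y\ge q^+$ to a vector at least $q^+$. By Tarski's theorem it has a fixed point $q^\uparrow\ge q^+$.

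For $y\ge x_i^+$, supermodularity and then Lemma~\ref{lem:sup} give
\[
H_i'(v_i^+,y)-H_i'(v_i^+,x_i^+)\ge H_i(v_i,y)-H_i(v_i,x_i^+)\ge u_i(y-x_i^+).
\]
Comparing with $H_i'(v_i',\cdot)$ gives the same bound with $u_i'$, so it holds with $u_i^+$. Also $H_i'(v_i^+,x_i^+)\ge R_i'(q_i^+,x_i^+)+v_i^+q_i^+$. Therefore
\begin{align*}
L'(q^\uparrow)&=\sum_iH_i'\big(v_i^+,(Gq^\uparrow)_i\big)-v^+\cdot q^\uparrow\\
&\ge\sum_iR_i'(q_i^+,x_i^+)+v^+\cdot q^++u^+\cdot(Gq^\uparrow-x^+)-v^+\cdot q^\uparrow\\
&=\sum_iR_i'(q_i^+,x_i^+)+u^+\cdot(Gq^+-x^+)+(G^\top u^+-v^+)\cdot(q^\uparrow-q^+).
\end{align*}
The last term is non-negative.

\emph{The lower profile.} In the same way, $y\mapsto(\min Q_i(v_i^-,(Gy)_i))_i$ has a fixed point $q^\downarrow\le q^-$. For $y\le x_i^-$,
\[
H_i(v_i^-,x_i^-)-H_i(v_i^-,y)\le H_i(v_i,x_i^-)-H_i(v_i,y)\le u_i(x_i^--y).
\]
The same bound holds with $u_i'$, and hence with $u_i^-$. The calculation above then gives
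\[
L(q^\downarrow)\ge\sum_iR_i(q_i^-,x_i^-)+u^-\cdot(Gq^--x^-)+(G^\top u^--v^-)\cdot(q^\downarrow-q^-).
\]
The last term is non-negative, because both factors are non-positive.

\emph{Adding up.} Since $q^++q^-=q+q'$ and $x^++x^-=G(q+q')$, we have $Gq^--x^-=-(Gq^+-x^+)$. The two middle terms therefore sum to $(u^+-u^-)\cdot(Gq^+-x^+)\ge0$. Applying \eqref{eq:loc} to the remaining terms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
In Lemma~\ref{lem:unc}, optimality of $p$ and $p'$ forces $p^\uparrow$ to maximise $L'$, $p^\downarrow$ to maximise $L$, and the last sum to vanish.

(i) Take $w'=w$. Any two optimal profiles then have an optimal profile above both and one below both. The optimal profiles that maximise and minimise $\sum_ip_i$ exist by compactness, and are therefore the greatest and the least. For general $w'\ge w$, the same conclusion shows that both are non-decreasing in $w$.

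(ii) The problem at $\mu'$ has the same maximisers as the problem at $\mu$ with weights $w'=(\mu/\mu')w$. Here $w_i'>w_i$ for every $i$, so the last sum vanishes only if $p\le p'$.

(iii) As $\mu\to\infty$, optimal costs tend to zero. As $\mu\to0$, we have $V(\mu)\to\sum_iw_i$, so optimal probabilities tend to one and optimal costs diverge. Let $\mu^*\in(0,\infty)$ be the supremum of the prices at which some optimal profile costs at least $B$. Near $\mu^*$, optimal profiles stay in a compact set, and their limits are optimal. So at $\mu^*$ some optimal profile costs at least $B$ and some costs at most $B$.

Among profiles optimal at $\mu^*$, the cost $(w\cdot p-V(\mu^*))/\mu^*$ is increasing in $p$. Some lottery between $\underline p$ and $\overline p$ therefore has expected cost $B$. Its expected adoption is $V(\mu^*)+\mu^*B$, which is optimal by \eqref{eq:weak}.
\end{proof}

\subsection{Exactness and Equal Treatment}\label{SA4}

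\begin{proof}[Proof of Theorem~\ref{thm:exact}]
An optimal profile defines a degenerate local plan with value $V(\mu)$. For the converse, fix the supports of a local plan. The admissible probabilities form a rational polytope on which the value is linear, so we may assume that they are rational. Let $n$ be a common denominator. Represent the random vector of agent $i$ by $n$ equally likely outcomes $(P_i(k),(P_{ij}(k))_j)$, $k=1,\dots,n$. Since $P_{ij}$ and $P_j$ have the same distribution, there are permutations $\pi_{ij}$ with $P_{ij}(k)=P_j(\pi_{ij}(k))$.

Build a network with agents $(i,\rho)$, where $\rho$ ranges over the permutations of $\{1,\dots,n\}$. Agent $(i,\rho)$ has the type and welfare weight of $i$, and puts weight $g_{ij}$ on $(j,\pi_{ij}\rho)$ for each $j\in N_i$. Consider the profile that gives $(i,\rho)$ the probability $P_i(\rho(1))$. Her peer $(j,\pi_{ij}\rho)$ then has probability $P_{ij}(\rho(1))$. The objective at this profile is thus $n!$ times the value of the local plan.

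The new network satisfies Assumptions~\ref{A1} and~\ref{A2}, so it has a greatest optimal profile. For every permutation $\rho'$, the map $(i,\rho)\mapsto(i,\rho\rho')$ is an automorphism of the problem, and so leaves this profile unchanged. The profile therefore has the form $(i,\rho)\mapsto p_i$, and its objective is $n!\,L(p)\le n!\,V(\mu)$. Hence the local plan has value at most $V(\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
In the preceding proof, $(i,\rho)\mapsto\overline p_i$ attains $n!\,V(\mu)$ and is therefore optimal. So the profile $p$ found there is optimal and at least $\overline p$, which gives $p=\overline p$. The same argument applies to $\underline p$. Consequently, a local plan with rational probabilities and value $V(\mu)$ satisfies
\begin{equation}\label{eq:supp}
\underline p_i\le P_i\le\overline p_i\quad\text{with probability one.}
\end{equation}

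Let $p$ be an optimal profile. For an agent $i$ in cell $C$, draw $i'$ uniformly from $C$. Then draw a cell-preserving bijection $\xi:N_i\to N_{i'}$ uniformly. Put $P_i=p_{i'}$ and $P_{ij}=p_{\xi(j)}$. Every member of $j$'s cell has the same number of neighbours in $C$, so $\xi(j)$ is uniform on that cell. This is therefore a local plan with rational probabilities, and its value is $L(p)=V(\mu)$.

Taking $p=\overline p$ in \eqref{eq:supp} gives $\overline p_{i'}\le\overline p_i$ for all $i,i'\in C$, so $\overline p$ is constant on cells. So is $\underline p$, and hence so are the norms and the subsidies. For the last claim, take two networks with the same cell characteristics and neighbour counts, and apply the result to their disjoint union.
\end{proof}

\subsection{The Algorithm}\label{SA5}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Rewards and subsidies are needed only to inverse-polynomial accuracy. We round rewards down and subsidies up to rationals, and absorb these errors in $\eta$.

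\emph{Step 1: the optimal value.} For $\delta\in(0,1/2)$, let $D$ consist of $1-\delta,(1-\delta)^2,\dots$, down to the first term that is at most $1/K$. Then $|D|=O(1+\delta^{-1}\log K)$.

Order the $d$ peers of agent $i$. Her norm can be computed by a running mean, since the weighted power mean of the first $k$ values is a weighted power mean of the $k$th value and the mean of the first $k-1$. For inputs in $D$, round each running mean to a point of $D$ between $(1-\delta)^2$ and $1$ times its value. Finite precision suffices for this. By monotonicity and homogeneity, the result $\hat m$ lies between $(1-\delta)^{2(d-1)}$ and $1$ times the true norm.

For each $i$, form a directed graph with a source, $d$ layers that are copies of $D$, and a sink. From each node of layer $k-1$ (the source if $k=1$) and for each $s\in D$, an arc labelled $s$ leads to the updated running mean in layer $k$. From each node $\hat m$ of layer $d$ and for each $s\in D$, an arc labelled $s$ with reward $r_i(s,\hat m)$ leads to the sink.

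Consider the linear programme that sends one unit of flow through each agent's graph to maximise total reward, under the following constraints. If $j$ is the $k$th peer of $i$, then for each $s$ the flow on arcs labelled $s$ into layer $k$ of $i$ equals the flow on arcs labelled $s$ into the sink of $j$. The programme has $O(N^2|D|^2)$ variables. Let $Z$ be its value.

Decomposing the flows into paths gives a local plan. Its value is at least $Z$, because $r_i$ is non-decreasing in the norm. Theorem~\ref{thm:exact} then gives $Z\le V(\mu)$. Conversely, an optimal profile has $p_i\ge1/K$, so it can be rounded down to $D$ by a factor of at least $1-\delta$. This gives a feasible flow with $\hat m\ge(1-\delta)^{2N}M_i(p)\ge M_i(p)-2N\delta$. Hence
\[
V(\mu)-\delta NK(1+2\mu N)\le Z\le V(\mu).
\]
So the optimal value can be computed to any inverse-polynomial accuracy in polynomial time.

\emph{Step 2: the subsidies.} Write $V[w]$ for the optimal value as a function of the weights. Fix $\gamma\in(0,1/(3K))$, and put $n=\lceil N/\gamma\rceil$ and $\zeta=\gamma/n$. For $k=0,\dots,n$, let $w^k=w+k\zeta\mathbf 1$, and let $p^k$ be the greatest optimal profile for $w^k$. With $e_i$ the $i$th unit vector, for $k<n$,
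\[
p_i^k\le\frac{V[w^k+\zeta e_i]-V[w^k]}{\zeta}\le p_i^{k+1}.
\]
The lower bound follows by evaluating the first problem at $p^k$. The upper bound follows by evaluating the second at an optimum of the first, which is at most $p^{k+1}$ by Theorem~\ref{thm:order}(i). Use Step 1 to compute an estimate $\hat p_i^k$ of each quotient with error at most $\gamma$. Set $\tilde p_i^k=\max\{\hat p_i^k-2\gamma,1/K\}\in(0,1)$.

The profiles $p^k$ are non-decreasing in $k$, and their increments sum to at most $N$ over all $k$ and all coordinates. For some $k<n$, therefore, $p^{k+1}\le p^k+\gamma\mathbf 1$. For this $k$,
\[
(1-3\gamma K)p^k\le p^k-3\gamma\mathbf 1\le\tilde p^k\le p^k.
\]
By \eqref{eq:hom}, $L(\tilde p^k)\ge L(p^k)-3\gamma K^2N(1+\mu)$. Also $L(p^k)\ge V[w^k]-\gamma N\ge V(\mu)-\gamma N$. For an inverse-polynomial $\gamma$, the candidate $\tilde p$ with the highest $L$ thus has $L(\tilde p)\ge V(\mu)-\eta$. By Lemma~\ref{lem:ref}, the subsidies $\tau(\tilde p)$ prove (i).

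\emph{Step 3: the budget.} Apply Step 2 at prices that start from $\eta/B$ and grow by the factor $1+\eta/(NK)$ until they exceed $(NK+1)/B$. There are polynomially many. The last profile costs at most $B$, because its objective is at least $-\eta$. If the first profile costs at most $B$, its adoption is at least $V(\eta/B)-\eta\ge\bar A(B)-2\eta$, and we use it alone.

Otherwise there are adjacent prices $\mu<\mu'$ whose profiles $p$ and $p'$ cost more than $B$ and at most $B$, respectively. The bound on optimal costs gives $V(\mu)-V(\mu')\le(\mu'-\mu)NK/\mu=\eta$. At price $\mu$, therefore, $p$ is within $\eta$ of optimal and $p'$ is within $2\eta$. The objective is a sum over villages, and each village's shortfall from its own optimum is non-negative. So every profile that uses $p$ in some villages and $p'$ in the rest is within $3\eta$ of optimal.

Switch from $p'$ to $p$ one village at a time. Two consecutive profiles have costs on either side of $B$. The lottery between them with expected cost $B$ has expected adoption at least $V(\mu)+\mu B-3\eta\ge\bar A(B)-3\eta$. Their values of $w\cdot p$ differ by at most the total weight of the switched village. Passing to the greatest equilibria can only raise adoption. Replacing $\eta$ by $\eta/3$ proves (ii).
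\end{proof}

\subsection{Hardness}\label{SA6}

Fix $a<0$ and put
\[
\mu=\max_{t>0}\frac{F(a+t)-F(a)}{t}.
\]
The quotient is the average of $F'$ over $[a,a+t]$, and $F'$ rises strictly up to zero and then falls strictly to zero. The maximum is therefore attained at a unique $t^*$, with $a+t^*>0$ and $F'(a+t^*)=\mu>F'(a)$. Let $p_L=F(a)$ and $p_H=F(a+t^*)$.

The function $F(a+t)-\mu t$ on $t\ge0$ has exactly two maximisers, $0$ and $t^*$. Its first derivative is negative at $0$, and its second derivative is negative at $t^*$. The function $F(a-1+t)-\mu t$ has a negative derivative on $[0,1]$, and never exceeds its value at $1$ thereafter. Its only maximiser is $0$.

Consider an undirected, unweighted network with degrees two or three, $w_i=1$ and $\lambda_i=\lambda\in(0,1]$. Each agent is either \emph{active} or \emph{passive}. Fix $b\in\mathbb R$. An active agent has $(a_i^0,b_i)=(a,b)$, a passive agent has $(a_i^0,b_i)=(a-1,0)$, and $a_i=a_i^0+\lambda b_i$. For a set $S$ of active agents, let $\tau^S=t^*\mathbf 1_S$ and
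\[
E(S)=\sum_iF'(a_i^0+\tau_i^S)\Big[M_i\big(F(a^0+\tau^S)\big)+b_i\Big],\qquad V_0=\sum_iF(a_i^0).
\]

\begin{lemma}[Weak Peer Effects]\label{lem:weak}
There are $c_1,c_2>0$, depending only on $a$ and $b$, with the following properties.
\begin{enumerate}[(a)]
\item The subsidies $\tau^S$ have value at least $V_0+\lambda E(S)-c_2N\lambda^2$.
\item For any $\tau\ge0$, let $S$ be the set of active agents with $\tau_i\ge t^*/2$, and let $t_i=\min\{1,|\tau_i-\tau_i^S|\}$. The value of $\tau$ is at most $V_0+\lambda E(S)-c_1\sum_it_i^2+c_2N\lambda^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In equilibrium $p_i=F(a_i^0+\tau_i)+O(\lambda)$. All probabilities are bounded below, so the norms are Lipschitz by \eqref{eq:hom}. A Taylor expansion of \eqref{eq:eq} shows that the value is, uniformly in $\tau$,
\[
\sum_i\big[F(a_i^0+\tau_i)-\mu\tau_i\big]+\lambda\sum_iF'(a_i^0+\tau_i)\Big[M_i\big(F(a^0+\tau)\big)+b_i\Big]+O(N\lambda^2).
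\]
This gives (a). By the properties of the two functions above, and since both tend to $-\infty$, the first sum is at most $V_0-2c_1\sum_it_i^2$ for some $c_1>0$. The terms of the second sum are bounded and Lipschitz, and each $\tau_i$ enters at most four of them. The second sum is thus $E(S)+O(\sum_it_i)$. Finally, $O(\lambda t_i)-c_1t_i^2\le O(\lambda^2)$, which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Part (i).} Choose $a<0$ with $F(a+1)<c$. Given a cubic graph on $n$ vertices, place an active agent at each vertex. Replace each edge by a passive agent linked to its two endpoints, so that $N=5n/2$. Let $\Delta$ be the equally weighted CES mean of $p_L$ and $p_H$ minus their arithmetic mean. By the power-mean inequality, $\Delta$ has the sign of $\beta-1$. Summing over passive and then active agents,
\begin{align*}
E(S)=E(\emptyset)&+F'(a-1)\Big[\Delta\cut(S)+\tfrac32(p_H-p_L)|S|\Big]\\
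&+\big(\mu-F'(a)\big)\big(F(a-1)+b\big)|S|.
\end{align*}
Choose $b$ so that the terms in $|S|$ cancel. This $b$ is negative, so $F(a_i+\lambda)<c$ for all $i$. By Lemma~\ref{lem:weak},
\[
V(\mu)=V_0+\lambda E(\emptyset)+\lambda F'(a-1)\Delta\max_S\cut(S)+O(N\lambda^2).
\]
For $\beta>1$ we have $\Delta>0$. Take $\lambda$, and then $\eta$, to be small rational constants. An approximation of $V(\mu)$ within $3\eta N$ then approximates the maximum cut within $\gamma_0n$. Changing $\mu$ and the $a_i$ by at most a small $\xi$ changes the optimal value by $O(N\xi)$. We may thus replace them by rationals, after which approximation within $2\eta N$ remains NP-hard.

An optimal plan costs at most $N/\mu$, and $A$ is non-decreasing. Together with \eqref{eq:weak}, this shows that the maximum of $A(B)-\mu B$ over $B=k\eta N/\mu$, $k=1,\dots,\lceil1/\eta\rceil$, is within $\eta N$ of $V(\mu)$. The same holds for $\bar A$. Approximating either within $\eta N$ is therefore NP-hard.

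The active and passive agents form an equitable partition. Subsidies that are constant on its cells give $\cut(S)=0$ in Lemma~\ref{lem:weak}(b), while the maximum cut is at least $3n/4$. For small $\lambda$, equal treatment thus loses a constant amount per agent.

\emph{Part (ii).} Take $a=-1$. Let \eqref{eq:C} fail at $m_0$, and put $x_0=\phi(m_0)$. Then $\lambda^*>0$. By the calculation in Appendix~\ref{SA2}, the function $T^*$ of this type has a negative second derivative near $x_0$.

Given a cubic graph, place an isolated agent with $a_j=a$ and welfare weight $1+\omega b$ at each vertex. For each edge $\{j,k\}$, add three agents:
\begin{itemize}
\item an isolated \emph{anchor} with $a_i=\ell(m_0)$ and welfare weight $\omega^2$;
\item a \emph{relay} of type $(a^*,\lambda^*)$ and welfare weight $\omega^2$, who puts weights $\kappa/2$, $\kappa/2$ and $1-\kappa$ on $j$, $k$ and the anchor;
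\item a \emph{listener} of type $(-1,1)$ and welfare weight $\omega$, who puts weights $\rho$ and $1-\rho$ on the relay and the anchor.
\end{itemize}
All agents except the relays satisfy \eqref{eq:C}. There is no feedback, so the equilibrium is unique. If the three agents are unsubsidised, the listener adopts with probability
\[
\Phi(p_j,p_k)=\Lambda\Big((1-\rho)x_0+\rho\,T^*\big((1-\kappa)x_0+\tfrac\kappa2[\phi(p_j)+\phi(p_k)]\big)\Big),
\]
where $\Lambda(x)=F(-1+\psi(x))$. Fix $\kappa>0$ so small that $T^*$ is strictly concave over the range of its argument for $p_j,p_k\in[p_L,p_H]$. Put
\[
\Delta^*=\Phi(p_L,p_H)-\tfrac12\big[\Phi(p_L,p_L)+\Phi(p_H,p_H)\big].
\]
Since $\Lambda'(x_0)>0$, this is a positive constant times $\rho$, plus $O(\rho^2)$. Fix $\rho>0$ with $\Delta^*>0$. Choose $b$ so that $b(p_H-p_L)+\frac32[\Phi(p_H,p_H)-\Phi(p_L,p_L)]=0$.

Subsidies to an edge's three agents affect only those agents, and do so in a Lipschitz way. Their return is $O(\omega)$ per unit, so they are not used when $\omega$ is small. With $p_j=F(a+\tau_j)$, the value is then
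\[
\sum_j(p_j-\mu\tau_j)+\omega\Big[b\sum_jp_j+\sum_{\{j,k\}}\Phi(p_j,p_k)\Big]+O(n\omega^2).
\]
The terms in brackets are bounded and Lipschitz, and each $\tau_j$ enters four of them. Rounding each $\tau_j$ to $0$ or $t^*$, as in the proof of Lemma~\ref{lem:weak}(b), gives
\[
V(\mu)=np_L+\omega n\big[bp_L+\tfrac32\Phi(p_L,p_L)\big]+\omega\Delta^*\max_S\cut(S)+O(n\omega^2).
\]
Take $\omega$, and then $\eta$, to be small constants, and pass to nearby rationals as in part (i).

\emph{Part (iii).} Given a cubic graph on $n$ vertices, take $a=-1$, $b=0$ and $\lambda=n^{-3}$. Assumption~\ref{A2} holds by the low-adoption bound. For $\beta<1$, use the network of part (i), where now $\Delta<0$. For $\beta=1$, use the cubic graph itself with all agents active. Summing over edges then gives
\[
E(S)=|S|\,\mu p_H+(n-|S|)F'(a)p_L-\tfrac13\big(\mu-F'(a)\big)(p_H-p_L)\cut(S).
\]
In both cases, on sets of size $n/2$ we have $E(S)=E_0-c_3\cut(S)$, where $E_0$ depends only on $n$ and $c_3>0$ is a constant.

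Choose a rational $B\in[nt^*/2,\,nt^*/2+n\lambda^2]$. By Lemma~\ref{lem:weak}(a),
\[
A(B)-\mu B\ge V_0+\lambda\max_{|S|=n/2}E(S)-O(n\lambda^2).
\]
Adoption increases with subsidies, so an optimal plan spends exactly $B$ and has value $A(B)-\mu B$. Apply Lemma~\ref{lem:weak}(b) to it. Since $E=O(n)$, we get $\sum_it_i^2=O(n\lambda)=O(n^{-2})$. For large $n$, therefore, $\sum_i|\tau_i-\tau_i^S|=O(n^{-1/2})$, which forces $|S|=n/2$. Hence
\[
A(B)=\mu B+V_0+\lambda E_0-\lambda c_3\min_{|S|=n/2}\cut(S)+O(\lambda n^{-2}).
\]
For large $n$, an approximation within $\eta=n^{-4}$ determines the minimum bisection, which is NP-hard to compute.
\end{proof}

\end{document}
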